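# A SPECTRAL CRITERION FOR ADMISSIBLE INERTIA IN AN EXTRAGRADIENT ALGORITHM WITH A DEMIMETRIC SPLIT CONSTRAINT

Claude

*Autonomous unpublished manuscript*

In this paper, we determine exactly how much inertia the extragradient algorithm of Ceng, Yao and Yin tolerates, with or without a second inertial term. We allow arbitrary bounded nonnegative inertial sequences and Mann weights bounded away from 0 and 1, and we impose their relaxation condition on the strict pseudocontraction in strict form. Strong convergence then holds for all data and all remaining parameters if and only if an explicit sequence is bounded and an explicit Jacobi matrix has no negative essential spectrum. Otherwise, for suitable viscosity parameters, a smooth demimetric mapping of the plane drives the iterates to infinity. For the original algorithm the matrix is diagonal, and the assumption of bounded increments is superfluous.

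**Keywords:** inertial extragradient algorithm, demimetric mapping, split problem, Jacobi matrix, counterexample.

**MSC2020:** 47J25, 47H09, 47B36, 65K15.

## 1. Introduction

Throughout, $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces and $C\subset\mathcal H_1$ is nonempty, closed and convex. For a mapping $A$, we write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Given bifunctions $\Psi_j$, mappings $\varphi_j$ and constants $\mu_j>0$, the system of generalized equilibrium problems asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\Psi_1(x^*,x)+\langle\varphi_1y^*+\mu_1^{-1}(x^*-y^*),x-x^*\rangle\ge0,&\forall x\in C,\\ \Psi_2(y^*,y)+\langle\varphi_2x^*+\mu_2^{-1}(y^*-x^*),y-y^*\rangle\ge0,&\forall y\in C.\end{cases}$$

Its solutions correspond to the fixed points of $G=T^{\Psi_1}_{\mu_1}(I-\mu_1\varphi_1)T^{\Psi_2}_{\mu_2}(I-\mu_2\varphi_2)$, where $T^\Psi_r$ is the resolvent of $\Psi$. Ceng, Yao and Yin [5] studied the problem of finding $z^*$ such that

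$$z^*=P_\Xi f(z^*),\qquad \Xi=\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)\cap\mathrm{Fix}(\overline S)\cap\mathcal W^{-1}(\mathrm{Fix}(S)).\tag{1}$$

Here $f$ is a contraction, $A$ is pseudomonotone, $\overline S$ is a strict pseudocontraction, $\mathcal W$ is bounded and linear, and $S$ is demimetric. Their algorithm is the case $\theta_n=0$ of

$$w_n=x_n+\varepsilon_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_n\big(x_n+\theta_n(x_n-x_{n-1})\big)+(1-\beta_n)p_n.\tag{2}$$

The point $p_n$ is obtained from $w_n$ by a subgradient extragradient step [6], a split step, a viscosity step with weight $\alpha_n\to0$, and applications of $G$ and $\overline S$. For $\varepsilon_n\in[0,1]$, they proved strong convergence provided that

$$\sup_n\varepsilon_n/\alpha_n<\infty\quad\text{and}\quad\sup_n\|x_n-x_{n-1}\|<\infty.\tag{3}$$

The first condition makes the inertia vanish, and the second is an assumption on the orbit itself.

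For related methods, many sufficient conditions allow nonvanishing inertia. Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for nondecreasing parameters with supremum below $1/3$. Parameters up to $1$ are possible if inertia is used at every second step only [13, 11]. Shehu, Iyiola and Reich [15] reached $\varepsilon_n=1$ in a scheme of the form (2), under monotonicity assumptions on the parameters. Two inertial terms appear in [10, 20], and quasi-nonexpansive mappings are treated in [7, 12]. The closest work to ours is that of Attouch and Cabot [3], who gave a sufficient condition for the relaxed inertial proximal method with general variable parameters. Sharpness of constant parameter ranges is usually shown by linear examples; see [16] for a recent instance. We know of no earlier condition that is both necessary and sufficient for variable inertial parameters.

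In this paper, we find such a condition. Put

$$h_n=1-\beta_n,\quad\rho_n=\frac{\beta_n}{h_n},\quad a_n=\beta_n\theta_n+h_n\varepsilon_n,\quad t_n=1+a_n+a_na_{n+1}+\cdots\in[1,\infty].$$

The series $t_n$ comes from [2, 3]. When $\sup_nt_n<\infty$, let $J$ be the symmetric tridiagonal matrix with entries

$$J_{n,n}=\rho_{n-1}t_n-(t_n-1)(1+\varepsilon_n-\rho_n\theta_n),\qquad J_{n,n+1}=-\rho_n\theta_nt_{n+1}\qquad(n\ge2),\tag{4}$$

and put

$$\Lambda=\lim_{N\to\infty}\inf\{\langle Je,e\rangle:e\in\ell_2,\ \|e\|=1,\ e_n=0\text{ for }n<N\}.\tag{5}$$

This is the bottom of the essential spectrum of $J$, although we use only (5).

Suppose that $\varepsilon_n,\theta_n\ge0$ are bounded, that $\beta_n$ stays away from $0$ and $1$, and that the relaxation condition of [5] on $\overline S$ holds strictly (condition (iv) below). We prove that the algorithm converges strongly for all data and all remaining parameters if and only if

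$$\sup_nt_n<\infty\quad\text{and}\quad\Lambda\ge0.\tag{6}$$

Strictness is unnecessary when $\Lambda>0$, but cannot in general be dropped when $\Lambda=0$. In the setting of [5], where $\theta_n=0$ and $\varepsilon_n\in[0,1]$, the matrix is diagonal and (6) becomes

$$\liminf_{n\to\infty}\Big[\frac{\beta_{n-1}}{1-\beta_{n-1}}-(1+\varepsilon_n)\Big(1-\frac1{t_n}\Big)\Big]\ge0.\tag{7}$$

Whenever (7) fails in that setting, we construct an example in the plane with $\|x_n\|\to\infty$ and $x_n-x_{n-1}\to0$. So the second condition in (3) does not enlarge the parameter range.

## 2. Preliminaries

A mapping $T$ of a Hilbert space into itself is said to be

1. pseudomonotone if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;
2. $\iota$-inverse-strongly monotone, $\iota>0$, if $\langle Tx-Ty,x-y\rangle\ge\iota\|Tx-Ty\|^2$ for all $x,y$;
3. $\eta$-strictly pseudocontractive, $0\le\eta<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\eta\|(I-T)x-(I-T)y\|^2$ for all $x,y$;
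4. $\tau$-demimetric, $\tau<1$, if $\mathrm{Fix}(T)\ne\emptyset$ and $\langle x-Tx,x-z\rangle\ge\frac{1-\tau}2\|x-Tx\|^2$ for all $x$ and all $z\in\mathrm{Fix}(T)$.

The last inequality is equivalent to $\|Tx-z\|^2\le\|x-z\|^2+\tau\|x-Tx\|^2$. The fixed point set of a demimetric mapping is closed and convex.

We call $I-T$ demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$. This holds for nonexpansive $T$ [4]. It therefore holds for $\eta$-strictly pseudocontractive $T$, because $\eta I+(1-\eta)T$ is nonexpansive.

We say that $\Psi:C\times C\to\mathbf R$ satisfies (H) if it vanishes on the diagonal, satisfies $\Psi(x,y)+\Psi(y,x)\le0$, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. Then $T_r^\Psi x$ is the unique $y\in C$ with $\Psi(y,z)+r^{-1}\langle z-y,y-x\rangle\ge0$ for all $z\in C$, and $T_r^\Psi$ is firmly nonexpansive [8]. Since compositions of averaged mappings are averaged, we have the following.

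**Lemma 2.1** ([4, 8]). *For $j=1,2$, let $\Psi_j$ satisfy (H), let $\varphi_j$ be $\iota_j$-inverse-strongly monotone, and let $0<\mu_j<2\iota_j$. Then $G$ is nonexpansive, and for some $\kappa_G>0$,*
$$\|Gx-z\|^2\le\|x-z\|^2-\kappa_G\|x-Gx\|^2,\qquad\forall x\in\mathcal H_1,\ z\in\mathrm{Fix}(G).$$

**Lemma 2.2** ([9]). *If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0,\ \forall y\in C\}$.*

**Lemma 2.3** ([19]). *Let $E_n\ge0$ satisfy $E_{n+1}\le(1-\lambda_n)E_n+\lambda_nB_n$, where $\lambda_n\in[0,1]$ and $\sum\lambda_n=\infty$. If $\limsup B_n\le0$ or $\sum\lambda_n|B_n|<\infty$, then $E_n\to0$.*

**Lemma 2.4** (Opial; see [4]). *Let $Z$ be a nonempty subset of a Hilbert space. If $\|x_n-z\|$ converges for each $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

## 3. Main results

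The assumptions on the data are those of [5]:

**(C1)** $\Psi_j,\varphi_j,\mu_j$ are as in Lemma 2.1, and $\mathcal W:\mathcal H_1\to\mathcal H_2$ is linear, bounded and nonzero.

**(C2)** $f$ is a $\delta$-contraction and $\overline S$ is an $\eta$-strict pseudocontraction of $\mathcal H_1$. The mapping $S:\mathcal H_2\to\mathcal H_2$ is $\tau$-demimetric, with $I-S$ demiclosed at zero.

**(C3)** $A:\mathcal H_1\to\mathcal H_1$ is pseudomonotone and $L$-Lipschitz, and $\|Ax\|\le\liminf\|Ax_n\|$ whenever $C\ni x_n\rightharpoonup x$.

**(C4)** $\Xi\ne\emptyset$.

The set $\Xi$ is closed and convex, so (1) has a unique solution $z^*$. For $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ and $\varepsilon_n,\theta_n\ge0$, consider the conditions

(i) $\{\varepsilon_n\}$ and $\{\theta_n\}$ are bounded, and $0<\liminf\beta_n\le\limsup\beta_n<1$;

(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iii) $\gamma_n+\delta_n=h_n$, $\gamma_n\ge\eta h_n$ and $\liminf\delta_n>0$;

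(iv) $\liminf\gamma_n/h_n>\eta$.

Condition (i) is assumed from now on, and $\underline h=\inf h_n>0$.

**Algorithm 3.1.** *Fix $\lambda,\underline\sigma>0$, $\ell,\mu\in(0,1)$ and $x_0,x_1\in\mathcal H_1$. For $n\ge1$, perform the following steps.*

*Step 1. Put $d_n=x_n-x_{n-1}$, $w_n=x_n+\varepsilon_nd_n$ and $y_n=P_C(w_n-\xi_nAw_n)$, where $\xi_n$ is the first of $\lambda,\lambda\ell,\lambda\ell^2,\dots$ for which $\xi_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.*

*Step 2. Let $v_n$ be the projection of $w_n-\xi_nAy_n$ onto $\{y:\langle w_n-\xi_nAw_n-y_n,y-y_n\rangle\le0\}$.*

*Step 3. Put $u_n=v_n-\sigma_n\mathcal W^*(I-S)\mathcal Wv_n$ and $z_n=\alpha_nf(x_n)+(1-\alpha_n)u_n$. Here $\{\sigma_n\}$ is bounded, $\sigma_n\ge\underline\sigma$, and*
$$\sigma_n\le\frac{(1-\tau)\|(I-S)\mathcal Wv_n\|^2}{\|\mathcal W^*(I-S)\mathcal Wv_n\|^2}-\underline\sigma\quad\text{whenever }(I-S)\mathcal Wv_n\ne0.$$

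*Step 4. Put $x_{n+1}=\beta_n(x_n+\theta_nd_n)+\gamma_nGz_n+\delta_n\overline SGz_n$.*

This is (2) with $p_n=(\gamma_nGz_n+\delta_n\overline SGz_n)/h_n$. For $\theta_n=0$ it is [5, Algorithm 3.1]. We call $(\beta_n,\varepsilon_n,\theta_n)$ **admissible** if every sequence generated by Algorithm 3.1 converges strongly to $z^*$, for all data satisfying (C1)–(C4) and all other parameters satisfying (ii)–(iv).

**Remark 3.1.** Steps 1 and 2 depend only on $w_n$. Whatever this point is, the standard estimates [5, Remark 3.1 and Lemma 3.2] give $\xi_n\ge\min\{\lambda,\mu\ell/L\}$ and
$$\|v_n-z^*\|^2\le\|w_n-z^*\|^2-(1-\mu)(\|w_n-y_n\|^2+\|y_n-v_n\|^2).\tag{8}$$

For any sequences satisfying (2), put $r_n=w_n-p_n$ and $\Pi(m,n)=a_m\cdots a_{n-1}$, with $\Pi(n,n)=1$. Then
$$d_{n+1}=a_nd_n-h_nr_n,\qquad d_n=\Pi(m,n)d_m-\sum_{j=m}^{n-1}\Pi(j+1,n)h_jr_j.\tag{9}$$
When $\{t_n\}$ is bounded, we fix an upper bound $\bar t\ge2$. The relation $t_n=1+a_nt_{n+1}$ gives $a_n\le(1-1/\bar t)t_n/t_{n+1}$, and hence
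$$\Pi(m,n)\le\bar t\,(1-1/\bar t)^{n-m}.\tag{10}$$
In this case we also use the auxiliary point $\zeta_n$, familiar from accelerated methods (see [2]), and the weight $g_n$:
$$\zeta_n=x_n+(t_n-1)d_n,\qquad g_n=h_nt_{n+1}\in[\underline h,\bar t].$$

**Lemma 3.1.** *Let $\{t_n\}$ be bounded, and put*
$$Q_n(d,d')=(t_n-1)(t_n-1+\rho_n\theta_n-\varepsilon_n)\|d\|^2-2\rho_n\theta_nt_{n+1}\langle d,d'\rangle+t_{n+1}(1+\rho_n-t_{n+1})\|d'\|^2.$$
*For any sequences satisfying (2) and any point $z$, we have $\zeta_{n+1}=\zeta_n-g_nr_n$ and*
$$\|\zeta_{n+1}-z\|^2=\|\zeta_n-z\|^2+g_n(\|p_n-z\|^2-\|w_n-z\|^2)-Q_n(d_n,d_{n+1}).\tag{11}$$
*Moreover, $Q_n(d,a_nd)=0$, and $\sum_{n\ge1}Q_n(e_n,e_{n+1})=\langle Je,e\rangle$ for every real $e\in\ell_2$ with $e_1=0$.*

*Proof.* By (9), $\zeta_{n+1}=x_n+t_{n+1}d_{n+1}=\zeta_n-g_nr_n$. We expand $\|\zeta_n-z-g_nr_n\|^2$, using $\zeta_n=w_n+(t_n-1-\varepsilon_n)d_n$ and
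$$2\langle r_n,w_n-z\rangle=\|w_n-z\|^2-\|p_n-z\|^2+\|r_n\|^2.$$
This gives (11) with
$$g_n(1-g_n)\|r_n\|^2+2g_n(t_n-1-\varepsilon_n)\langle r_n,d_n\rangle$$
in place of $Q_n(d_n,d_{n+1})$. Substitute $r_n=(a_nd_n-d_{n+1})/h_n$ and use
$$a_nt_{n+1}=t_n-1,\qquad a_n/h_n=\rho_n\theta_n+\varepsilon_n,\qquad 1/h_n=1+\rho_n.$$
The two expressions then coincide identically in $d_n,d_{n+1}$. In particular $Q_n(d,a_nd)=0$. Collecting the coefficients of $e_n^2$ and $e_ne_{n+1}$ in $\sum Q_n(e_n,e_{n+1})$ gives (4). □

The next proof uses Willems' construction of the available storage [18].

**Lemma 3.2.** *Let (6) hold, and let $\chi\ge0$ satisfy $\chi+\Lambda>0$. There are $\kappa>0$ and a bounded sequence $q_n\ge\kappa$ such that, for all large $n$ and all vectors $d,d'$,*
$$Q_n(d,d')+\chi\|d'-a_nd\|^2\ge q_{n+1}\|d'\|^2-q_n\|d\|^2+\kappa(\|d\|^2+\|d'\|^2).\tag{12}$$

*Proof.* Let $e\in\ell_2$ and $e_1=0$. Then $e_n=\sum_{j<n}\Pi(j+1,n)(e_{j+1}-a_je_j)$. By (10) and Young's convolution inequality,
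$$\sum_j(e_{j+1}-a_je_j)^2\ge\bar t^{-4}\|e\|^2.$$
Put $\kappa=(\Lambda+\chi\bar t^{-4})/4$ and, for real $s,s'$,
$$F_n(s,s')=Q_n(s,s')+\chi(s'-a_ns)^2-\kappa(s^2+s'^2).$$
By (5), there is $N\ge2$ such that $\sum_nF_n(e_n,e_{n+1})\ge0$ whenever $e_n=0$ for $n<N$. For $n\ge N$, define
$$q_n=\sup\Big\{-\sum_{j\ge n}F_j(e_j,e_{j+1}):(e_j)_{j\ge n}\in\ell_2,\ e_n=1\Big\}.$$
Extending a competitor by zeros to the left shows that $q_n\le F_{n-1}(0,1)$, which is bounded. The competitor $e_j=\Pi(n,j)$ shows that $q_n\ge\kappa$.

Let $s,s'\ne0$. Placing $s$ in front of an arbitrary square-summable tail that starts with $s'$, and using homogeneity, we get
$$q_ns^2\ge-F_n(s,s')+q_{n+1}s'^2.$$
By continuity this holds for all real $s,s'$. Applying it to the coordinates of $d,d'$ in an orthonormal basis of their span yields (12). □

For Algorithm 3.1, put
$$R_n=\|w_n-y_n\|^2+\|y_n-v_n\|^2+\|v_n-u_n\|^2+\|z_n-Gz_n\|^2,\qquad\Gamma_n=\langle f(z^*)-z^*,z_n-z^*\rangle.$$

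**Lemma 3.3.** *Assume (C1)–(C4), (ii) and (iii). Then $\|u_n-z^*\|\le\|v_n-z^*\|\le\|w_n-z^*\|$. There are $\kappa_0>0$ and $\chi\ge0$ such that, for large $n$,*
$$\begin{aligned}\|p_n-z^*\|^2-\|w_n-z^*\|^2\le{}&\alpha_n\big(\delta\|x_n-z^*\|^2-\|w_n-z^*\|^2+2\Gamma_n\big)\\&+\alpha_n^2\|f(x_n)-u_n\|^2-\kappa_0R_n-\chi\|r_n\|^2.\end{aligned}\tag{13}$$
*If (iv) holds, one can take $\chi>0$.*

*Proof.* Let $\bar\sigma=\sup\sigma_n$. The demimetric inequality and Step 3 give
$$\|u_n-z^*\|^2\le\|v_n-z^*\|^2-\sigma_n\underline\sigma\|\mathcal W^*(I-S)\mathcal Wv_n\|^2\le\|v_n-z^*\|^2-\frac{\underline\sigma}{\bar\sigma}\|v_n-u_n\|^2.$$
From $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity,
$$\|z_n-z^*\|^2\le\alpha_n\delta\|x_n-z^*\|^2+(1-\alpha_n)\|u_n-z^*\|^2+2\alpha_n\Gamma_n.$$
Since $\overline S$ is $\eta$-strictly pseudocontractive and $Gz_n-p_n=(\delta_n/h_n)(I-\overline S)Gz_n$,
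$$\begin{aligned}\|p_n-z^*\|^2&\le\|Gz_n-z^*\|^2-\frac{\delta_n}{h_n}\Big(\frac{\gamma_n}{h_n}-\eta\Big)\|(I-\overline S)Gz_n\|^2\\&\le\|Gz_n-z^*\|^2-\Big(\frac{\gamma_n}{h_n}-\eta\Big)\|Gz_n-p_n\|^2.\end{aligned}$$
Combine these inequalities with (8) and Lemma 2.1. For some $\kappa_0>0$ and all large $n$, the left side of (13) is at most
$$\alpha_n\big(\delta\|x_n-z^*\|^2-\|w_n-z^*\|^2+2\Gamma_n\big)-2\kappa_0R_n-(\gamma_n/h_n-\eta)\|Gz_n-p_n\|^2.$$
This proves (13) with $\chi=0$. The chain $w_n,y_n,v_n,u_n,z_n,Gz_n,p_n$ shows that
$$\|r_n\|^2\le6\big(R_n+\alpha_n^2\|f(x_n)-u_n\|^2+\|Gz_n-p_n\|^2\big).$$
Under (iv), we may therefore take any $\chi>0$ with $6\chi<\min\{1,\kappa_0,\liminf\gamma_n/h_n-\eta\}$. □

The following argument adapts [5, Lemma 3.4] to subsequences.

**Lemma 3.4.** *Assume (C1)–(C4), (ii) and (iii), and let $\{x_n\}$ be bounded. If $R_n+\|d_n\|^2+\|d_{n+1}\|^2\to0$ and $z_n\rightharpoonup z$ along a subsequence, then $z\in\Xi$.*

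*Proof.* All limits are taken along the subsequence. We have $z_n-u_n\to0$ by (ii) and $r_n\to0$ by (9). Thus $w_n,y_n,v_n,u_n,Gz_n,p_n$ all differ from $z_n$ by null sequences. In particular,
$$z_n-Gz_n\to0,\qquad(I-\overline S)Gz_n=(h_n/\delta_n)(Gz_n-p_n)\to0,$$
so $z\in\mathrm{Fix}(G)\cap\mathrm{Fix}(\overline S)$. Also,
$$\tfrac{1-\tau}2\|(I-S)\mathcal Wv_n\|^2\le\langle\mathcal W^*(I-S)\mathcal Wv_n,v_n-z^*\rangle\le\underline\sigma^{-1}\|v_n-u_n\|\,\|v_n-z^*\|\to0,$$
so $\mathcal Wz\in\mathrm{Fix}(S)$.

Since $C\ni y_n\rightharpoonup z$, we have $z\in C$. If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Ay_n\|>0$ by (C3). Fix $y\in C$. Step 1 gives $\xi_n\langle Aw_n,y-y_n\rangle\ge\langle w_n-y_n,y-y_n\rangle$. By Remark 3.1 and Lipschitz continuity, $\liminf\langle Ay_n,y-y_n\rangle\ge0$. Hence
$$y_n'=y+\max\{0,\langle Ay_n,y_n-y\rangle\}\frac{Ay_n}{\|Ay_n\|^2}$$
tends to $y$ and satisfies $\langle Ay_n,y_n'-y_n\rangle\ge0$. Pseudomonotonicity gives $\langle Ay_n',y_n'-y_n\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. By Lemma 2.2, $z\in\mathrm{VI}(C,A)$. □

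We next prepare the counterexamples. Identify $\mathbf R^2$ with $\mathbf C$. Given $\alpha_n\in[0,1)$ and controls $c_n\in\mathbf C$, consider (2) with $x_0=x_1=1$ and
$$p_n=\alpha_n+(1-\alpha_n)(1-c_n)w_n,\quad\text{that is,}\quad r_n=c_nw_n+\alpha_n\big((1-c_n)w_n-1\big).\tag{14}$$
For $0<\chi\le1$, the set
$$\mathcal D_\chi=\{c\ne0:2\operatorname{Re}c\ge(1+\chi)|c|^2\}$$
is a closed disc with one boundary point removed. It is convex and contains $(0,1]$. We call an orbit **escaping** if all $c_n$ lie in one set $\mathcal D_\chi$, the $w_n$ are nonzero and pairwise distinct, and $|x_n|,|w_n|\to\infty$.

**Lemma 3.5.** *For every escaping orbit there is a $(-\chi)$-demimetric mapping $S$ of class $C^\infty$ with $\mathrm{Fix}(S)=\{0\}$ and $Sw_n=(1-c_n)w_n$. If (ii) holds, the orbit is generated by Algorithm 3.1 under (C1)–(C4) and (ii)–(iv).*

*Proof.* The set $\{w_n\}$ is closed and discrete. Choose smooth functions $\psi_n:\mathbf C\to[0,1]$ with $\psi_n(w_n)=1$, supported in pairwise disjoint discs of radius at most $1$ centred at $w_n$. Put
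$$c(y)=1+\sum_n\psi_n(y)(c_n-1),\qquad Sy=(1-c(y))y.$$
The sum is locally finite and $c(y)\in\mathcal D_\chi$. Thus $S$ is smooth, $\mathrm{Fix}(S)=\{0\}$, and
$$\langle y-Sy,y\rangle=\operatorname{Re}c(y)\,|y|^2\ge\tfrac{1+\chi}2|y-Sy|^2.$$
By continuity, $I-S$ is demiclosed at zero.

Take $\mathcal H_1=\mathcal H_2=C=\mathbf R^2$, $\Psi_j=0$, $\varphi_j=A=0$, $\mathcal W=\overline S=I$, $\eta=0$ and $f\equiv1$. Take $\gamma_n=\delta_n=h_n/2$, $\sigma_n=1$ and $\underline\sigma=\chi$. All conditions hold, $G=I$, $v_n=w_n$, and Algorithm 3.1 reduces to (14). □

**Remark 3.2.** If $w_n\ne0$, then $w_{n+1}$ is an affine function of $c_n$ with nonzero slope $-(1+\varepsilon_{n+1})h_n(1-\alpha_n)w_n$. So all but finitely many values of $c_n$ give $w_{n+1}\notin\{0,w_1,\dots,w_n\}$. Below, every $c_n$ contains a summand $\nu_n$ that may be any sufficiently small positive number. We choose these summands successively so that the $w_n$ are nonzero and distinct.

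**Lemma 3.6.** *If $\sup t_n=\infty$, there is an escaping orbit for some $\{\alpha_n\}$ satisfying (ii). There is also one for $\alpha_n\equiv0$.*

*Proof.* If one $t_n$ is infinite, so are all later ones. Hence in every case $t_{m+1}\ge24/\underline h$ for infinitely many $m$. Call $m$ *ready* if
$$t_{m+1}\ge24/\underline h,\qquad|x_m|>1/2,\qquad\operatorname{dist}(d_m/x_m,[0,1])<\omega,$$
where $\omega\in(0,1/10)$ is fixed as follows.

Put $c^*=(1+i)/2$ and $F(y)=\operatorname{Re}y-2\operatorname{Im}y$. Then $F(1)=1$, $F(-c^*)=1/2$ and $F(y)\le\sqrt5|y|$. If $d_m/x_m=u\in[0,1]$, $c_m=c^*$ and $\alpha_m=0$, then
$$F(d_{m+1}/x_m)=a_mu+h_m(1+\varepsilon_mu)/2\ge\underline h/2.$$
The parameters are bounded. We can therefore fix $\omega$, independently of $m$, so that $F(d_{m+1}/x_m)\ge\underline h/4$ whenever $m$ is ready, $c_m=c^*+\nu_m$ and $0\le\nu_m,\alpha_m\le\omega$. These values of $c_m$ lie in $\mathcal D_{1/2}$.

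With $c_n=\alpha_n=0$, the orbit stays at $1$. By continuity, small positive $\alpha_n$ and $c_n=\nu_n$ lead to a first ready index $m_1$.

Suppose that $m=m_k$ is ready. Put $c_m=c^*+\nu_m$ and $\alpha_m=\omega/k$, and provisionally put $c_n=\alpha_n=0$ for $n>m$. Then $x_n=x_m+\pi_nd_{m+1}$ for $n\ge m$, where $\pi_m=0$ and $\pi_n\uparrow t_{m+1}$. The points $w_n$ with $n>m$ lie on the same ray. Applying $F$, we get
$$|x_m+\pi d_{m+1}|\ge(1+\pi\underline h/4)|x_m|/\sqrt5,\qquad\forall\pi\ge0.$$
It follows that $|x_n|,|w_n|>|x_m|/3$ for $n>m$, and $|x_n|>2|x_m|$ for large $n$.

If $t_{m+1}<\infty$, then $d_n/x_n\to0$. If $t_{m+1}=\infty$, then $d_n/x_n=(1-\pi_{n-1}/\pi_n)(1+o(1))$. In both cases there is a ready index $m_{k+1}>m$ with $|x_{m_{k+1}}|>2|x_m|$.

The finitely many strict inequalities obtained up to $m_{k+1}$ persist if, for $m<n<m_{k+1}$, we replace the zeros by sufficiently small positive $\alpha_n\le2^{-n}$ and $c_n=\nu_n$. Induction on $k$ gives an escaping orbit, and (ii) holds. The same construction works with all $\alpha_n=0$. □

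In the remaining case, we convert negative directions of $J$ into small rotations that push the orbit outwards. Destabilizing a system by a time-varying perturbation assembled block by block is an idea from robust control; compare [14].

**Lemma 3.7.** *Let $\sup t_n<\infty$ and $\Lambda<0$. There are integers $m_1<m_2<\cdots$ with the following property. If $\alpha_n\in[0,1)$ and $s_k>0$ satisfy*
$$s_k\to0,\quad s_{k+1}\ge s_k/2\ \text{ for large }k,\quad\sum s_k^2=\infty,\quad\Sigma_k:=\sum_{m_k\le n<m_{k+1}}\alpha_n=o(s_k^2),\tag{15}$$
*then there is an escaping orbit such that, for some $K$ and all large $k$,*
$$|d_n|\le Ks_k\exp\Big(K\sum_{j\le k}s_j^2\Big),\qquad m_k\le n<m_{k+1}.\tag{16}$$
*If $(\beta_n,\varepsilon_n,\theta_n)$ is periodic, $\{m_k\}$ can be taken to be an arithmetic progression.*

*Proof.* **Step 1: negative directions with short support.** Put $\omega=|\Lambda|/4$ and $\bar J=\sup|J_{n,n+1}|$. Choose an integer $M\ge1$ with
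$$2\bar J/M\le\omega,\qquad\bar t(1-1/\bar t)^M\le1/8.$$
There are finitely supported unit vectors $e$, supported arbitrarily far out, with $\langle Je,e\rangle\le-2\omega$. For such $e$, some residue class modulo $M$ contributes at most $\omega$ to the sum $\sum2|J_{n,n+1}e_ne_{n+1}|\le2\bar J$. Cut $e$ between $n$ and $n+1$ for each $n$ in this class. The pieces $e^j$ satisfy
$$\sum_j\langle Je^j,e^j\rangle\le-\omega=-\omega\sum_j\|e^j\|^2.$$
Hence, for infinitely many $m\ge1$, there is a real unit vector $e$ supported in $(m,m+M]$ with $\langle Je,e\rangle\le-\omega$. Choose the $m_k$ among these indices, with $m_{k+1}>m_k+M$. In the periodic case, use translates of one vector.

**Step 2: the controls.** Write $m=m_k$, $m'=m_{k+1}$ and $s=s_k$, and let $e$ be the vector attached to $m$. Put
$$b_n=(a_ne_n-e_{n+1})/h_n.$$
These numbers are bounded uniformly in $k$ and vanish outside $[m,m+M]$. We can thus fix $\chi\in(0,1]$, independent of $k$, with $2\chi\sum g_nb_n^2\le\omega/2$. For $m\le n<m'$, set
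$$c_n=isb_n+(\tfrac12+\chi)s^2b_n^2+\nu_n,\qquad\nu_n>0,\quad\sum_{m\le n<m'}\nu_n\le s^3.$$
We have $0<\operatorname{Re}c_n=O(s^2)$ and $(\operatorname{Im}c_n)^2\le2\operatorname{Re}c_n/(1+2\chi)$. Therefore $c_n\in\mathcal D_\chi$ for large $k$. Here and below, asymptotic estimates refer to $k\to\infty$ and are uniform in $n$, in the $\nu_n$ and in the initial state of the block.

**Step 3: one block.** Suppose that $k$ is large and
$$|\zeta_m|\ge1/2,\qquad|d_m|\le s^{3/2}|\zeta_m|.\tag{17}$$
Within this step, divide all points by $\zeta_m$. The recursion keeps its form, with the constant value $1$ of $f$ replaced by a number of modulus at most $2$. Now $\zeta_m=1$.

On the block, $\sum(|c_n|+\alpha_n)=O(s)$. If $|w_j|\le2$ for $m\le j<n$, then (14) gives $\sum_{m\le j<n}|r_j|=O(s)$. By (9), (10) and $\zeta_{j+1}=\zeta_j-g_jr_j$, it follows that
$$d_n=O(s),\qquad\zeta_n,\,x_n,\,w_n=1+O(s).\tag{18}$$
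In particular $|w_n|\le2$, so (18) holds for $m\le n\le m'$ by induction.

Inserting (18) into (14), we obtain $\sum_{m\le n<m'}|r_n-isb_n|=O(s^2)$. Since $e_{n+1}=a_ne_n-h_nb_n$ and $e_m=0$, formula (9) gives
$$|d_n-ise_n|\le\Pi(m,n)s^{3/2}+O(s^2),\qquad m\le n\le m'.\tag{19}$$
For $m\le n\le m+M$, we deduce that
$$Q_n(d_n,d_{n+1})=s^2Q_n(e_n,e_{n+1})+o(s^2),$$
$$|p_n|^2-|w_n|^2=(|1-c_n|^2-1)|w_n|^2+O(\alpha_n)=-2\chi s^2b_n^2+o(s^2).$$
On the rest of the block $b_n=0$, so the total change of $\zeta_n$ there is $O(s^3+\Sigma_k)=o(s^2)$. Summing (11) with $z=0$ over $m\le n\le m+M$, we arrive at
$$|\zeta_{m'}|^2=1-s^2\langle Je,e\rangle-2\chi s^2\sum g_nb_n^2+o(s^2).$$
Consequently, with $K$ independent of $k$,
$$1+\omega s^2/4\le|\zeta_{m'}/\zeta_m|^2\le1+Ks^2.\tag{20}$$
Finally, $e_{m'}=0$ and $\Pi(m,m')\le1/8$. So (19) gives
$$|d_{m'}|\le s^{3/2}/8+O(s^2)\le(s/2)^{3/2}\le s_{k+1}^{3/2}|\zeta_{m'}|.$$
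Thus (17) holds for the next block.

**Step 4: the whole orbit.** Fix $k_0$ so that Steps 2 and 3 apply for $k\ge k_0$. With $c_n=0$, the orbit stays at $1$, whatever the $\alpha_n$ are. Taking sufficiently small $c_n=\nu_n$ for $n<m_{k_0}$ therefore ensures (17) for $k=k_0$. By (20) and $\sum s_k^2=\infty$, we get $|\zeta_{m_k}|\to\infty$. By (18) the orbit is escaping, and (18) and (20) give (16). □

**Theorem 3.1.** *Under (i), the sequence $(\beta_n,\varepsilon_n,\theta_n)$ is admissible if and only if (6) holds. More precisely:*

*(a) If (6), (C1)–(C4) and (ii)–(iv) hold, every sequence generated by Algorithm 3.1 converges strongly to $z^*$. If $\Lambda>0$, condition (iv) can be omitted.*

*(b) If (6) fails, there are data in $\mathbf R^2$ satisfying (C1)–(C4), with $S$ of class $C^\infty$, and parameters satisfying (ii)–(iv), for which $\|x_n\|\to\infty$.*

*(c) If $\sup t_n<\infty$ and $\Lambda<0$, the example in (b) can be chosen with $x_n-x_{n-1}\to0$.*

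*(d) If $\sup t_n<\infty$, $\Lambda<0$ and $(\beta_n,\varepsilon_n,\theta_n)$ is periodic, an example as in (b) exists for every prescribed $\{\alpha_n\}$ satisfying (ii).*

*Proof.* (a) Take $\chi$ from Lemma 3.3, positive if (iv) holds, and take $\kappa,q_n$ from Lemma 3.2. For large $n$, put
$$E_n=\|\zeta_n-z^*\|^2+q_n\|d_n\|^2.$$
Note that $g_n\|r_n\|^2\ge h_n^2\|r_n\|^2=\|d_{n+1}-a_nd_n\|^2$. Combining (11), (12) and (13), we obtain
$$\begin{aligned}E_{n+1}\le{}&E_n-\kappa(\|d_n\|^2+\|d_{n+1}\|^2)-\kappa_0g_nR_n\\&+g_n\alpha_n\big(\delta\|x_n-z^*\|^2-\|w_n-z^*\|^2+2\Gamma_n+\alpha_n\|f(x_n)-u_n\|^2\big).\end{aligned}$$

Let $K$ denote constants independent of $n$. Both $x_n$ and $w_n$ lie within $K\|d_n\|$ of $\zeta_n$, and $\kappa\le q_n\le K$. Young's inequality and the bound $\|u_n-z^*\|\le\|w_n-z^*\|$ give
$$\delta\|x_n-z^*\|^2-\|w_n-z^*\|^2\le-\tfrac34(1-\delta)E_n+K\|d_n\|^2,$$
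$$\|f(x_n)-u_n\|^2\le K(1+E_n),\qquad|\Gamma_n|\le K(1+\sqrt{E_n}).$$
Put $\lambda_n=(1-\delta)g_n\alpha_n/2$, so that $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Since $\alpha_n\to0$, there is $\kappa_1>0$ such that, for large $n$,
$$E_{n+1}\le(1-\lambda_n)E_n+\lambda_nB_n,$$
where
$$B_n=\frac{4\Gamma_n}{1-\delta}+K\alpha_n-\frac{\kappa_1}{\lambda_n}\big(R_n+\|d_n\|^2+\|d_{n+1}\|^2\big).$$
As $B_n\le E_n/2+K$, we have $E_{n+1}\le\max\{E_n,2K\}$. So $\{E_n\}$, $\{x_n\}$ and $\{z_n\}$ are bounded.

Suppose that $B_n$ exceeds a positive constant along a subsequence. Along it,
$$R_n+\|d_n\|^2+\|d_{n+1}\|^2=O(\lambda_n)\to0,$$
and we may assume that $z_n\rightharpoonup z$. Lemma 3.4 gives $z\in\Xi$. By (1), $\Gamma_n\to\langle f(z^*)-z^*,z-z^*\rangle\le0$, a contradiction. Hence $\limsup B_n\le0$, and Lemma 2.3 yields $E_n\to0$. Therefore $\zeta_n\to z^*$ and $d_n\to0$, so $x_n\to z^*$.

(b) and (c). We distinguish two cases.

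*Case 1: $\sup t_n=\infty$.* Apply Lemmas 3.6 and 3.5.

*Case 2: $\sup t_n<\infty$ and $\Lambda<0$.* For large $k$, take
$$s_k^2=\frac1{k\ln k},\qquad\alpha_n=\frac{s_k^2}{(m_{k+1}-m_k)\ln\ln k}\quad(m_k\le n<m_{k+1}),$$
and let the finitely many remaining terms be $1/2$. Then (ii) and (15) hold, and Lemmas 3.7 and 3.5 apply. The right side of (16) is $O(s_k(\ln k)^K)$, which tends to zero.

(d) The blocks have constant length, so $\Sigma_k\to0$. The sequence
$$s_k=\max_{j\le k}2^{j-k}(\Sigma_j^{1/4}+j^{-1/2})$$
satisfies (15). Apply Lemmas 3.7 and 3.5. □

We now specialize to the algorithm of [5].

**Corollary 3.1.** *Assume (i) and $\theta_n\equiv0$.*

*(a) The parameters are admissible if and only if $\sup t_n<\infty$ and (7) holds. The first condition is automatic when $\varepsilon_n\le1$ for all $n$.*

*(b) They are admissible if $\varepsilon_n\le\rho_{n-1}$ for large $n$. If $\liminf(\rho_{n-1}-\varepsilon_n)>0$, convergence holds without (iv). In particular, in [5, Theorem 3.1] the two conditions (3) can be replaced by $\varepsilon_n\to0$, and they can be deleted if $\liminf\beta_n>1/2$.*

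*(c) Constant parameters $\beta,\varepsilon$ are admissible if and only if $\varepsilon\le\beta/(1-\beta)$.*

*(d) Let $\beta_n\equiv\beta$, and let $\varepsilon_n$ alternate between $\varepsilon$ and $0$. The parameters are admissible if and only if*
$$\varepsilon\le\frac{2\beta-1+\sqrt{1+4\beta^2}}{2(1-\beta)}.$$

*Proof.* (a) The matrix $J$ is diagonal, so $\Lambda=\liminf J_{n,n}$. The bracket in (7) equals $J_{n,n}/t_n$. If $\varepsilon_n\le1$, then $\sup a_n\le\sup h_n<1$.

(b) For large $n$ we have $h_n(1+\varepsilon_{n+1})\le1$. Induction on the number of terms of the series, using $t_n=1+\varepsilon_nh_nt_{n+1}$, gives $t_n\le1+\varepsilon_n$ for these $n$. So $\{t_n\}$ is bounded, and eventually
$$J_{n,n}=t_n(\rho_{n-1}-\varepsilon_n)+(1+\varepsilon_n-t_n)\ge\rho_{n-1}-\varepsilon_n.$$

(c) Write $h=1-\beta$ and $\rho=\beta/h$. If $h\varepsilon\ge1$, then $t_n=\infty$ and $\varepsilon>\rho$. Otherwise $J_{n,n}=(\rho-\varepsilon)(1+h\varepsilon)/(1-h\varepsilon)$.

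(d) Where $\varepsilon_n=0$, we have $t_n=1$ and $J_{n,n}=\rho>0$. At the other indices, $t_n=1+h\varepsilon$ and $hJ_{n,n}=\beta+(2\beta-1)h\varepsilon-(h\varepsilon)^2$. □

The usual placement of inertia is $\theta_n=\varepsilon_n$, and then $J$ is in general not diagonal.

**Corollary 3.2.** *Let $\beta_n\equiv1/2$, and let $\theta_n=\varepsilon_n$ alternate between two values $\varepsilon',\varepsilon''\ge0$. The parameters are admissible if and only if*
$$(1+3\varepsilon')(1+3\varepsilon'')\le4.\tag{21}$$

*Proof.* Here $a_n=\varepsilon_n$. If $\varepsilon'\varepsilon''\ge1$, then $t_n=\infty$ and (21) fails. Otherwise $J_{n,n}=1$, and $-J_{n,n+1}=t_n-1$ alternates between
$$s'=\frac{\varepsilon'(1+\varepsilon'')}{1-\varepsilon'\varepsilon''},\qquad s''=\frac{\varepsilon''(1+\varepsilon')}{1-\varepsilon'\varepsilon''}.$$
The inequality $2e_ne_{n+1}\le e_n^2+e_{n+1}^2$ gives $\Lambda\ge1-s'-s''$. Normalized indicators of long intervals give equality. Finally, $s'+s''\le1$ is equivalent to (21). □

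The boundary of (21) passes through the Alvarez–Attouch value $(1/3,1/3)$ and the alternated inertia value $(1,0)$. The same criterion governs the iteration without viscosity.

**Corollary 3.3.** *Assume (i), and consider (2) with $p_n=Tw_n$. Condition (6) holds if and only if every orbit converges weakly to a fixed point of $T$, for every $\tau<0$ and every $\tau$-demimetric mapping $T$ of a Hilbert space with $I-T$ demiclosed at zero. If (6) holds with $\Lambda>0$, convergence also holds for $\tau=0$, in particular for nonexpansive mappings with a fixed point.*

*Proof.* Assume (6), put $\chi=-\tau$, and let $z\in\mathrm{Fix}(T)$. By (11) and (12), the quantity $\|\zeta_n-z\|^2+q_n\|d_n\|^2$ eventually decreases by at least $\kappa(\|d_n\|^2+\|d_{n+1}\|^2)$ at each step. Hence $d_n\to0$ and $\|x_n-z\|$ converges. By (9), $w_n-Tw_n\to0$. Demiclosedness and Lemma 2.4 give weak convergence.

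If (6) fails, use Lemma 3.6, or Lemma 3.7 with $s_k=k^{-1/2}$, for $\alpha_n\equiv0$. Take $T=S$ from Lemma 3.5. □

**Remark 3.3.** Since $\zeta_{n+1}=\zeta_n-g_nr_n$, the weight $g_n$ is the effective step length of (2). Setting $d=0$ in (12) gives $g_n(1-g_n)/h_n^2+\chi>0$ for each $\chi>0$ and all large $n$. Thus every admissible choice satisfies $\limsup g_n\le1$. Without inertia, $g_n=1-\beta_n$ can already be taken arbitrarily close to this limit.

Finally, (iv) cannot be omitted in general when $\Lambda=0$. The mechanism is the known failure of Halpern's iteration under (ii) alone; see Suzuki [17].

**Example 3.1.** Let $\beta_n=1/2$, $\varepsilon_n=1$ and $\theta_n=0$, so that $\Lambda=0$. On $C=\mathbf R$, take $A=0$, $G=S=\mathcal W=I$, $f\equiv1$, $\overline S=-3I$, $\eta=1/2$ and $\gamma_n=\delta_n=1/4$. Put $\alpha_n=1/n$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. Then (C1)–(C4) and (i)–(iii) hold, and
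$$w_{n+1}=p_n=-\alpha_n-(1-\alpha_n)w_n.$$
Hence $E_n=|(-1)^nw_n-1|$ satisfies $E_{n+1}\le(1-\alpha_n)E_n+2^{1-n}$. By Lemma 2.3, $(-1)^nw_n\to1$. Since $w_n=2x_n-x_{n-1}$, the sequence $\{x_n\}$ is bounded and does not converge.

## 4. Conclusion

For bounded nonnegative inertial sequences and Mann weights bounded away from 0 and 1, condition (6) describes exactly when Algorithm 3.1 converges for all data and all parameters satisfying (ii)–(iv). For the algorithm of Ceng, Yao and Yin with $\varepsilon_n\in[0,1]$, it is the scalar condition (7). Both directions follow from the identity (11): nonnegativity of $J$ at infinity gives a Lyapunov function, and negative directions give a divergent orbit in the plane. The counterexamples use the freedom of demimetric mappings. We do not claim that (6) remains necessary when $S$ is required to be nonexpansive.
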